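# A Short Proof That Clarke Subgradient Descent with Bounded Noise Can Converge to a Nonminimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of [8], which refutes a conjecture of Davis, Drusvyatskiy, and Jiang using an explicit coercive piecewise-affine function on the plane. The theorem covers an open square of linear tilts, a rectangle of starting points, and steps $\alpha_k=(k+8)^{-\gamma}$ with $\gamma\in(1/2,1)$. The noise is conditionally absolutely continuous, has sup norm at most $10^{-2}$, and is drawn after an arbitrary Clarke subgradient is chosen. Almost surely, the iterates $z_k$ tend at rate $O(\alpha_{k-1})$ to a Clarke-critical point that is neither limiting-critical nor a local minimizer.

Our proof shows that $z_k/\alpha_k$ stays in the nonconvex hexagon $|x|\le 8$, $3|y|-|x|\le 7$. One elementary estimate handles every step, including the first, and probability serves only to keep the iterates off one line. A coordinate descent direction replaces the computation of the limiting subdifferential. We recover all constants of the original theorem and slightly improve them.

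## 1 Introduction

On smooth objectives, noise that excites every direction keeps stochastic gradient iterates from converging to strict saddles [9]. For locally Lipschitz definable objectives, the general guarantee is weaker: under standard step and noise assumptions, bounded iterates accumulate only at Clarke-critical points [5]. To conclude that the limit is a local minimizer, one needs more structure.

Davis, Drusvyatskiy, and Jiang [4] (DDJ) reached that conclusion for almost every linear tilt of a subdifferentially regular definable function, and conjectured that regularity is unnecessary. The conjecture is false. The manuscript [8] refutes it with a piecewise-affine function whose nonminimizing critical point attracts, almost surely, from a whole neighborhood. Li and Hu [7] and Li [6] give other counterexamples, based on attracting cycles of functions that are not piecewise affine.

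This paper reproves the theorem of [8] at full strength. The objective, the statement, and the insight that a horizontal overshoot prevents vertical escape all belong to [8]. Our contribution is a simpler argument, built on the quantity $3|y|-|x|$, which weighs a gain in height against that overshoot.

**Contributions.** The proof is simpler than the original in three ways.

- *One invariant set.* The original uses a first-step estimate, a scalar step lemma, and three transitions between two classes of states. We replace these by one estimate on one hexagon, with a linear calculation for each branch of the objective.
- *One exceptional line.* Away from the vertical axis, the estimate holds for every Clarke subgradient. We therefore never need the iterates to be differentiability points.
- *One descent direction.* Every point near the origin has a coordinate direction of uniform descent. This rules out both limiting criticality and local minimality, without computing Fréchet subdifferentials stratum by stratum.

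**Organization.** The theorem is stated in Section 2 and proved from the definitions in Sections 3 to 6. Section 7 records the wider hypotheses that the same proof allows, and Section 8 compares it with earlier arguments.

## 2 Setup and main result

We keep the notation of [8] so that the statements can be compared directly.

### 2.1 Subdifferentials and the noisy recursion

Let $h:\mathbb R^d\to\mathbb R$ be locally Lipschitz. We use three standard subdifferentials [3, 10].

- The *Fréchet* subdifferential $\widehat\partial h(z)$ consists of all $w$ with $h(z+u)\ge h(z)+\langle w,u\rangle+o(\|u\|_2)$ as $u\to0$.
- The *limiting* subdifferential $\partial h(z)$ consists of all limits of vectors $w_i\in\widehat\partial h(z_i)$ with $z_i\to z$.
- The *Clarke* subdifferential $\partial_{\mathrm c}h(z)$ is the closed convex hull of all limits of $\nabla h(z_i)$ along differentiability points $z_i\to z$.

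A point $z$ is *limiting-critical* if $0\in\partial h(z)$, and *Clarke-critical* if $0\in\partial_{\mathrm c}h(z)$. The tilted function $h_v:=h-\langle v,\cdot\rangle$ satisfies $\partial_{\mathrm c}h_v=\partial_{\mathrm c}h-v$.

On a probability space with filtration $(\mathcal F_k)_{k\ge0}$, consider

$$z_{k+1}=z_k-\alpha_k(w_k+\nu_k),\qquad w_k\in\partial_{\mathrm c}h_v(z_k)\quad\text{almost surely}.\tag{2.1}$$

Here $z_k$ and $w_k$ are $\mathcal F_k$-measurable, and the noise $\nu_k$ is $\mathcal F_{k+1}$-measurable. Any such sequence $(w_k)$ is an *admissible pre-noise Clarke oracle*. It may be randomized and may depend on the entire past.

### 2.2 The conjecture

Let $\mathcal B$ be the event that $(z_k)$ is bounded, and let $\mathcal L_v(h)$ be the event that it converges to a local minimizer of $h_v$. The conjecture follows Theorem 1.1 in arXiv version 2 of [4]. We use the quantifiers spelled out in [8].

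**Conjecture 2.1 (DDJ).** If $h$ is locally Lipschitz and definable in an o-minimal structure, then Lebesgue-almost every $v$ has the following property. One has $\mathbb P(\mathcal B\setminus\mathcal L_v(h))=0$ whenever $z_0$ is deterministic, $w_k$ comes from a fixed Borel selection of $\partial_{\mathrm c}h_v$, the noise is iid uniform on a centered ball, and $\alpha_k\asymp(k+1)^{-\gamma}$ for some $\gamma\in(1/2,1)$.

### 2.3 The coercive counterexample

The objective of [8] is

$$F(x,y):=\max\{g(x,y)+8,\ |x|+|y|\},\qquad g(x,y):=\min\{|x|+2|y|,\ 7|x|-|y|\}.\tag{2.2}$$

It is built from affine functions by finitely many maxima and minima, so it is piecewise affine, globally Lipschitz, and semialgebraic. Put

$$U:=(-10^{-2},10^{-2})^2,\qquad D_\star:=\left(-\tfrac1{80},\tfrac1{80}\right)\times\left(-\tfrac1{20},\tfrac1{20}\right).$$

**Theorem 2.2 (Trapping at a nonminimizer; [8, Theorem 2.2]).** *Let $v\in U$, let $z_0\in D_\star$ be deterministic, and let $\alpha_k=(k+8)^{-\gamma}$ with $\gamma\in(1/2,1)$. Run (2.1) on $F_v$ with any admissible pre-noise Clarke oracle and with noise satisfying, almost surely for each $k$,*

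$$\operatorname{Law}(\nu_k\mid\mathcal F_k)\ll\operatorname{Leb}_2,\qquad\|\nu_k\|_\infty\le10^{-2}.\tag{2.3}$$

*(i) Almost surely, the iterates $z_k=(x_k,y_k)$ satisfy*

$$|x_k|\le7.2\,\alpha_{k-1},\qquad|y_k|\le3.9\,\alpha_{k-1}\qquad(k\ge1),\tag{2.4}$$

*and hence $z_k\to0$.*

*(ii) The function $F_v$ is nonnegative and coercive. The origin is Clarke-critical for $F_v$, but is neither limiting-critical nor a local minimizer.*

*(iii) One has $\mathbb P(z_k\to0)=\mathbb P(\mathcal B\setminus\mathcal L_v(F))=1$. This applies in particular to every fixed Borel Clarke selection with iid noise uniform on the centered disk of radius $10^{-2}$.*

**Corollary 2.3 (Failure of the conjecture).** *Conjecture 2.1 fails for the nonnegative, coercive, piecewise-affine function $F$.*

**Proof strategy.** We keep the rescaled iterate $z_k/\alpha_k$ in

$$K:=\{(x,y):\ |x|\le8,\ \ 3|y|-|x|\le7\},\tag{2.5}$$

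the hexagon with vertices $(\pm8,\pm5)$ and $(0,\pm7/3)$. The first constraint is easy to preserve, because every step points toward the vertical axis. For the second, consider a unit step that ends with $|y|>2$. On the first branch of $g$, it lowers $|y|$ by $2$ and $|x|$ by at most $1$. On the second branch it raises $|y|$ by $1$, but overshoots the axis so far that the gain in $|x|$ more than compensates. The remaining margin absorbs the noise, the tilt, and the change of scale.

## 3 Geometry of the objective

This section lists the inequalities needed for the dynamics and proves part (ii) of the theorem.

### 3.1 The local core and its subgradients

The inequality $|x|+2|y|+8\ge|x|+|y|$ always holds, and $7|x|-|y|+8\ge|x|+|y|$ holds when $|y|\le4+3|x|$. Therefore

$$F=g+8\quad\text{on the open set } W:=\{|y|<4+3|x|\}.\tag{3.1}$$

This set contains $\alpha K$ for all $0<\alpha\le1$.

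The lines $x=0$, $y=0$, and $y=\pm2x$ cut the plane into eight closed sectors, and $g$ is linear on each. In the quadrant with signs $(\sigma,\tau)\in\{\pm1\}^2$, the two sector gradients are

$$(\sigma,2\tau)\ \text{ where }|y|\le2|x|,\qquad(7\sigma,-\tau)\ \text{ where }|y|\ge2|x|.\tag{3.2}$$

At a differentiability point, $\nabla g$ equals the gradient of any sector containing that point. So $\partial_{\mathrm c}g(z)$ is the convex hull of the gradients of the sectors containing $z$. In particular, $\partial_{\mathrm c}g(z/\alpha)=\partial_{\mathrm c}g(z)$ for $\alpha>0$.

Linear inequalities pass to convex hulls. Hence every $(\xi,\eta)\in\partial_{\mathrm c}g(x,y)$ satisfies

$$|\xi|\le7,\qquad|\eta|\le2,\qquad\xi\ge1\ \text{ if }x>0,\qquad\eta\ge-1\ \text{ if }y>0,\qquad\xi+3\eta\ge4\ \text{ if }x,y>0.\tag{3.3}$$

### 3.2 Coercivity and the criticality gap

**Lemma 3.1 (Geometry of the tilts).** *The conclusions of Theorem 2.2(ii) hold whenever $c:=1-\|v\|_\infty>0$.*

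*Proof.* Since $F(z)\ge\|z\|_1$, we have $F_v(z)\ge c\|z\|_1$, which gives nonnegativity and coercivity. The convex set $\partial_{\mathrm c}F(0)$ contains the four vectors $(\pm1,\pm2)$, so it contains $v$. Thus the origin is Clarke-critical for $F_v$.

At every $z=(x,y)$ there is a signed coordinate vector $d$ with $g(z+td)\le g(z)-t$ for all small $t>0$. If $x\ne0$, move $x$ toward zero, which lowers both branches at rate at least $1$. If $x=0$, move $y$ away from zero and use $g(0,y)=-|y|$. For $z\in W$ and small $t>0$, it follows that

$$F_v(z+td)\le F_v(z)-ct.$$

Taking $z=0$ shows that the origin is not a local minimizer. Moreover, for every $z\in W$, each $w\in\widehat\partial F_v(z)$ satisfies $\langle w,d\rangle\le-c$, so $\|w\|_\infty\ge c$. This bound survives limits, and therefore $0\notin\partial F_v(0)$. $\square$

## 4 Atomless noise avoids the vertical axis

The only probabilistic step is the usual null-set argument, as in [4, 8], applied here to a single line.

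**Lemma 4.1 (Avoidance of the axis).** *Consider (2.1) in the plane. Suppose that, for each $k$, the conditional law of the first noise coordinate $\nu_{k,x}$ given $\mathcal F_k$ is almost surely atomless. Then, almost surely, $x_k\ne0$ for all $k\ge1$.*

*Proof.* We have $x_{k+1}=0$ exactly when $\nu_{k,x}$ equals the $\mathcal F_k$-measurable number $x_k/\alpha_k-w_{k,x}$. This event has conditional probability zero, so it is null, and so is the union of these events over $k$. $\square$

## 5 The shrinking hexagon

We first examine one noiseless step of size one, and then rescale.

**Lemma 5.1 (One step).** *Let $(x,y)\in K$, with $x\ne0$ or $|y|\le1$. For every $(\xi,\eta)\in\partial_{\mathrm c}g(x,y)$, the point $(x',y'):=(x-\xi,\,y-\eta)$ satisfies*

$$|x'|\le7,\qquad|y'|\le3.8,\qquad3|y'|-|x'|\le6.\tag{5.1}$$

*Proof.* Both $g$ and $K$ are symmetric in each coordinate, so assume $x,y\ge0$. Then (3.3) and $x\le8$ give $|x'|\le7$ and $y'\ge-2$.

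If $y'\le2$, the other two bounds are immediate. By (3.3), this covers all $y\le1$. We may thus assume $y'>2$ and $y>1$, so that $x>0$ by hypothesis.

If $y<2x$, then $(\xi,\eta)=(1,2)$. Since $y\le5$ on $K$,

$$y'\le3,\qquad3y'-x'=(3y-x)-5\le2.$$

If $y\ge2x$, then $5x\le3y-x\le7$, so $x\le1.4$ and $y\le(7+x)/3\le2.8$. By (3.3),

$$y'\le3.8,\qquad3y'+x'=(3y+x)-(\xi+3\eta)\le9.8-4<6.$$

Both cases give (5.1), because $3|y'|-|x'|\le3y'\pm x'$. $\square$

**Proposition 5.2 (Pathwise trap).** *Suppose that, for all $k\ge0$, we have $0<\alpha_k\le1$, $\alpha_k\le\frac98\alpha_{k+1}$, and*

$$z_{k+1}=z_k-\alpha_k(u_k+e_k),\qquad u_k\in\partial_{\mathrm c}F(z_k),\qquad\|e_k\|_\infty\le0.05.$$

*If $|x_0|\le8\alpha_0$, $|y_0|\le\alpha_0$, and $x_k\ne0$ for all $k\ge1$, then*

$$|x_{k+1}|\le7.05\,\alpha_k,\qquad|y_{k+1}|\le3.85\,\alpha_k\qquad(k\ge0).\tag{5.2}$$

*Proof.* We show by induction that $z_k/\alpha_k\in K$. This holds for $k=0$.

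If it holds at $k$, then (3.1) gives $u_k\in\partial_{\mathrm c}g(z_k)=\partial_{\mathrm c}g(z_k/\alpha_k)$. Lemma 5.1 applies to $z_k/\alpha_k$, since $|y_0|/\alpha_0\le1$ and $x_k\ne0$ for $k\ge1$. The point $z_{k+1}/\alpha_k$ differs from $z_k/\alpha_k-u_k$ by at most $0.05$ in each coordinate. Hence (5.1) yields (5.2) at index $k$, together with

$$3|y_{k+1}|-|x_{k+1}|\le6.2\,\alpha_k.$$

Since $\frac98\cdot7.05<8$ and $\frac98\cdot6.2<7$, we conclude that $z_{k+1}/\alpha_{k+1}\in K$. $\square$

## 6 Proof of the main theorem

It remains to check the hypotheses of Proposition 5.2.

*Proof of Theorem 2.2.* Put $u_k:=w_k+v$ and $e_k:=\nu_k-v$. Almost surely, $u_k\in\partial_{\mathrm c}F(z_k)$ and $\|e_k\|_\infty\le0.02$ for all $k$. For any $\gamma\in(0,1]$, the steps satisfy

$$\alpha_k\le1,\qquad\alpha_0\ge\frac18,\qquad\frac{\alpha_k}{\alpha_{k+1}}=\left(\frac{k+9}{k+8}\right)^{\gamma}\le\frac98.\tag{6.1}$$

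In particular, $\|z_0\|_\infty\le\alpha_0$. An absolutely continuous law on the plane has atomless marginals, so Lemma 4.1 applies.

Proposition 5.2 now gives (5.2) almost surely, which proves (i). Part (ii) is Lemma 3.1, and (i) and (ii) together give the probabilities in (iii). Finally, a Borel selection with iid uniform disk noise meets the hypotheses for the filtration $\mathcal F_k=\sigma(\nu_0,\dots,\nu_{k-1})$. $\square$

*Proof of Corollary 2.3.* Cover the plane by a finite list of closed two-dimensional polyhedra on which $F$ is affine. Assigning to $z$ the gradient of $F_v$ on the first polyhedron containing $z$ defines a Borel Clarke selection. Since $(k+8)^{-\gamma}\asymp(k+1)^{-\gamma}$, Theorem 2.2(iii) contradicts the conjectured property at every $v\in U$. The set $U$ has positive measure. $\square$

## 7 Further consequences

The same proof allows more step exponents, a larger basin, and less regular noise.

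**Corollary 7.1 (Wider hypotheses).** *Run (2.1) on $F_v$ with any admissible pre-noise Clarke oracle, with $z_0\in[-1,1]\times[-\frac18,\frac18]$, and with $\alpha_k=(k+8)^{-\gamma}$ for some $\gamma\in(0,1]$. Suppose that, almost surely for each $k$, the conditional law of $\nu_{k,x}$ given $\mathcal F_k$ is atomless and $\|v\|_\infty+\|\nu_k\|_\infty\le0.05$. Then (5.2) holds almost surely, and the conclusions of Theorem 2.2(ii) hold. In particular, $\mathbb P(z_k\to0)=\mathbb P(\mathcal B\setminus\mathcal L_v(F))=1$.*

*Proof.* Define $u_k$ and $e_k$ as in Section 6. By (6.1) and Lemma 4.1, Proposition 5.2 applies almost surely. Lemma 3.1 supplies the rest. $\square$

*Remark 7.2 (The axis condition cannot be omitted).* Take these steps with $v=0$, $z_0=0$, and no noise. By (3.1) and (3.2), $(0,-1)\in\partial_{\mathrm c}F(0,y)$ for $0\le y<4$. The steps are not summable, so an oracle returning this vector drives $y_k$ up to at least $4$, which violates (5.2).

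## 8 Interpretation and related work

### 8.1 Why the trap is not convex

No box or disk centered at the origin could replace $K$. Suppose a convex body is symmetric in both coordinates. Its greatest height $b>0$ is then attained at $(0,b)$. Nearby points of the body with $x\ne0$ satisfy $y>2|x|$, so a unit step lifts them to height $y+1>b$.

The notches of $K$ solve this problem. They keep the rising region $|y|\ge2|x|$ at height at most $2.8$, while leaving room higher up where the overshoot lands.

### 8.2 Relation to prior work

The closest work is [8]. It also measures the iterates in units of the step size, but tracks "tight" and "recovery" states and verifies three transitions between them (its Lemma 5.1 and Proposition 5.2). Those transitions use exact gradients, so that proof avoids four lines and treats the first step separately (its Lemmas 4.1 and 4.2). It obtains the criticality gap from exact subdifferential formulas (its Proposition 3.2). We use none of these results. The gap itself, for an open set of tilts, appears earlier in Example 2 of Bianchi, Hachem, and Schechtman [1].

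Li and Hu [7] and Li [6] likewise study $z_k/\alpha_k$ for a positively homogeneous function. Li and Hu confine it near a two-cycle, for an objective containing the Euclidean norm. Li proves a stability criterion for contracting cycles and verifies it for a four-cycle by a Hessian computation. Both papers bound subgradients away from zero near the origin, as Lemma 3.1 does by means of a descent direction.

Their traps hold along every sufficiently small noise path, with no exceptional line. However, their initial sets exclude the limit point and their objectives are not piecewise affine, so neither result contains Theorem 2.2. Our argument needs no periodic orbit and no contraction estimate. Li and Hu also prove that, with power-law steps of exponent in $(1/2,1]$, nondegenerate Gaussian noise almost surely prevents convergence to any prescribed point that is not limiting-critical.

Finding a set that one step maps into itself with a margin is the classical method of robust invariance in control [2]. What is specific to this paper is the set $K$ and its one-step estimate.

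### 8.3 Scope

We have reproved the main theorem of [8] and its consequence for the conjecture. That manuscript also computes $\partial F(0)$ exactly and extends the example to other parameters, noise radii, and dimensions. Those supplements are not needed for the theorem and are not revisited here.

## 9 Conclusion

Under the hypotheses of Theorem 2.2, the two inequalities $|x_k|\le8\alpha_k$ and $3|y_k|-|x_k|\le7\alpha_k$ almost surely propagate from each step to the next and force convergence to the origin. A coordinate descent direction shows that this Clarke-critical limit is neither limiting-critical nor a local minimizer.

## References

[1] P. Bianchi, W. Hachem, and S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Mathematics of Operations Research*, 49(3):1761–1790, 2024.

[2] F. Blanchini. Set invariance in control. *Automatica*, 35(11):1747–1767, 1999.

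[3] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, Philadelphia, 1990.

[4] D. Davis, D. Drusvyatskiy, and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. *Foundations of Computational Mathematics*, 26(2):779–861, 2026. arXiv:2108.11832v2.

[5] D. Davis, D. Drusvyatskiy, S. M. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20(1):119–154, 2020.

[6] J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.

[7] S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.

[8] *Nonminimizing Limits of Noisy Clarke Subgradient Descent*. AI-generated manuscript from the research pipeline of C. Liu and H. Li.

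[9] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *The Annals of Probability*, 18(2):698–712, 1990.

[10] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.
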